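\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title{Superlinear Convergence of the Greedy Block-coordinate\\ Newton Method Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the block-coordinate Newton method that selects the $k$ largest partial derivatives in absolute value and takes an exact Newton step on these coordinates. For $k=1$ and a quadratic objective, this is the Gauss--Southwell method. We prove that, in exact arithmetic, the method is Turing complete on strongly convex quadratic functions. For every $k\ge1$ and $\ve\in(0,1)$, there is a single rational symmetric matrix $A$, with unit diagonal and $\|A-I\|\le\ve$, such that every Turing machine can be translated into a rational vector $b$ with the following property. If the machine halts, the method started at zero minimizes $\frac12x^\top Ax-b^\top x$ in finitely many steps. Otherwise it converges exactly linearly, with a rate independent of $b$. This holds however ties are broken. Hence no algorithm decides from $b$ whether the convergence is superlinear, and the asymptotic rate is not computable. Finite termination of matching pursuit and of the greedy Kaczmarz method is undecidable as well.
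\end{abstract}

\noindent\textbf{Keywords:} block-coordinate Newton method, Gauss--Southwell rule, superlinear convergence, undecidability

\smallskip
\noindent\textbf{MSC Classification:} 49M15, 65F10, 65K05, 68Q17

\section{Introduction}\label{sec:intro}

We consider block-coordinate Newton methods for the problem
\begin{equation}\label{eq:comp}
\min_{x\in\R^n} f(x)+g(x),
\end{equation}
where $f$ is smooth and $g$ is convex and separable. Our question is when such a method converges superlinearly. Any general answer has to cover the simplest instance of~\eqref{eq:comp}, namely $g=0$ and
\begin{equation}\label{eq:quad}
f(x)=\tfrac12x^\top Ax-b^\top x,\qquad A\succ0 .
\end{equation}

Block-coordinate methods choose their blocks cyclically, at random, or greedily~\cite{TY09,N12}. The greedy, or Gauss--Southwell, rule takes the coordinates with the largest residuals. Its standard linear rate bound is at least as good as that of uniform sampling~\cite{NSLFK15}.

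The full proximal Newton method converges superlinearly under suitable regularity conditions~\cite{LSS14,LW26}. Less is known for blocks. Fuji et al.~\cite{FPT22} showed that Newton steps in Gaussian random subspaces converge only linearly in general, and superlinearly for suitable rank-deficient Hessians. Nutini et al.~\cite{NLS22} obtained superlinear convergence of greedy block updates when the blocks eventually contain all coordinates that are free at the solution.

Zhu and Qian~\cite{ZQ24} proposed a stochastic block-coordinate proximal Newton method and reported superlinear convergence in experiments with top-$k$ selection. Their local theorems assume that the selected block carries a fixed fraction of the residual at every point. Top-$k$ selection guarantees this only at the current iterate (see Remark~\ref{rem:zq}). This leaves open the problem of characterizing when top-$k$ selection converges superlinearly. We show that no algorithmically checkable characterization exists.

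Piecewise affine maps and recurrent networks can simulate Turing machines~\cite{M90,KCG94,SS95}, and stability and mortality of piecewise affine systems are undecidable~\cite{BBKPT01}. Hard computations have also been embedded in the simplex method~\cite{DS18,FS15}, online gradient descent~\cite{CRW19}, and learning dynamics in games~\cite{AFP23}. For the iteration studied here, the closest earlier work we know is that of Davis et al.~\cite{DMA97} on chaotic behavior of matching pursuit. Our setting leaves little freedom. Every step is an orthogonal projection in one fixed inner product, every interaction between coordinates is symmetric, and the order of the steps is determined by the gradient.

\medskip
\noindent\textbf{Contribution.} All results concern exact Newton steps in exact arithmetic. They hold for every block size $k$ and every way of breaking ties.

i) We show that top-$k$ block Newton on~\eqref{eq:quad} reproduces, up to a scale factor, the bounded tie-free orbits of any system that switches between two rational linear maps by comparing two rational polyhedral norms (Theorem~\ref{th:sim}). The Hessian can be taken arbitrarily close to the identity. When the simulated system halts, the method reaches the minimizer exactly.

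ii) We deduce that, for one fixed Hessian, finite termination and superlinear convergence are undecidable properties of $b$, and that the asymptotic rate is not computable (Theorem~\ref{th:main} and Corollary~\ref{cor:undec}). For periodic block selection, the first two questions reduce to linear algebra.

iii) We obtain undecidability of finite termination for matching pursuit~\cite{MZ93} and the greedy Kaczmarz method (Corollary~\ref{cor:mp}).

The encoding of a machine by piecewise affine maps is standard~\cite{M90,KCG94,SS95}, and our erasure of intermediate results is in the spirit of Bennett~\cite{B73}. The new part is the realization of such maps by the greedy method. The Hessians we construct are large and not generic. Proposition~\ref{prop:facts}(iii) shows that nongenericity is unavoidable for the superlinear convergence question.

\medskip
\noindent\textbf{Notation and facts.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle x,y\rangle_G=x^\top Gy$, and $\|x\|_G^2=\langle x,x\rangle_G$. The coordinate vectors are $e_i$. For index sets $S,S'$, the symbols $x_S$ and $A_{SS'}$ denote a subvector and a submatrix. The vector $x_{[S]}$ agrees with $x$ on $S$ and vanishes elsewhere. A sequence converges \emph{superlinearly} to $x_*$ if $\|x^t-x_*\|^{1/t}\to0$. This includes Q-superlinear convergence and finite termination.

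\begin{proposition}\label{prop:squares}
Every positive definite $G\in\Q^{s\times s}$ equals $J^\top J$ for some $J\in\Q^{4s\times s}$.
\end{proposition}

This follows from the $LDL^\top$ factorization, since every positive rational is a sum of four rational squares.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:method} presents the method and the systems to be simulated. Section~\ref{sec:register} simulates them when the order of the updates can be prescribed. Section~\ref{sec:clock} builds a quadratic function on which a weighted greedy rule follows a prescribed order. Section~\ref{sec:main} combines the two constructions and proves the main results. Section~\ref{sec:concl} concludes.

\section{The Greedy Block-coordinate Newton Method}\label{sec:method}

\subsection{The method}

Algorithm~\ref{alg:topk} states the method for Problem~\eqref{eq:quad}. Let $x_*=A^{-1}b$. The error $x^t-x_*$ follows the same algorithm with $b=0$, and its $A$-norm is nonincreasing.

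\begin{algorithm}[h]
\caption{Top-$k$ block-coordinate Newton method.}\label{alg:topk}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and a block size $k$.
\For{$t=0,1,\ldots$}
\State let $S_t$ index $k$ largest entries of $|\nabla f(x^t)|$, with ties broken arbitrarily;
\State set $x^{t+1}_{S_t}=x^t_{S_t}-A_{S_tS_t}^{-1}\nabla f(x^t)_{S_t}$ and keep the other coordinates.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:zq}
This is Algorithm~1 of~\cite{ZQ24} with $g=0$, top-$k$ sampling, exact subproblem solutions, and regularized model Hessian equal to $A$. Its line search then accepts the unit step. The local theorems of~\cite{ZQ24} use their condition \textbf{S2}, which here reads $\|\nabla f(x)_{S_t}\|^2\ge c\|\nabla f(x)\|^2$ for all $x$. On~\eqref{eq:quad} this forces $S_t$ to contain every coordinate, as one sees by taking $\nabla f(x)=e_i$. Those theorems therefore do not apply to our instances.
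\end{remark}

\subsection{Properties of block Newton steps}

The following elementary facts put the main result in context.

\begin{proposition}\label{prop:facts}
Consider exact Newton steps on~\eqref{eq:quad} along any sequence of blocks of size $k$.
\begin{itemize}
\item[(i)] If $A,b,x^0$ are rational, the iterates converge superlinearly if and only if they reach $x_*$.
\item[(ii)] If, in addition, a given list of blocks is repeated periodically, this property is decidable.
\item[(iii)] If all $k\times k$ minors of $A$ are nonzero and $x^1\ne x_*$, the convergence is not superlinear.
\end{itemize}
\end{proposition}

\begin{proof}
Each step multiplies the error by one of finitely many matrices. In case (i) these have a common denominator $D$, so a nonzero error at time $t$ has norm at least a constant times $D^{-t}$. In case (ii), let $M$ be the product over one period. The method terminates if and only if $M^n(x^0-x_*)=0$.

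For (iii), after a step on $S$ the error $y$ satisfies $(Ay)_S=0$. If a step on $S'$ maps $y$ to zero, then $y$ is supported on $S'$ and $A_{SS'}y_{S'}=0$, so $y=0$. Each step is thus injective on the range of the preceding one. Hence $\|x^{t+1}-x_*\|\ge c\|x^t-x_*\|$ for some $c>0$ and all $t\ge1$.
\end{proof}

All our matrices have the form $I-W$, where $W$ is rational and symmetric with zero diagonal. We call $W$ a \emph{network}, its indices \emph{nodes}, and its entries \emph{couplings}. Couplings are always completed symmetrically, and those not mentioned are zero. At a state $x$, the partial derivatives of $\frac12x^\top(I-W)x$ are
\[
\partial_i(x)=x_i-(Wx)_i .
\]
To \emph{relax} node $i$ is to minimize over $x_i$, that is, to replace $x_i$ by $(Wx)_i$. If node $i$ has an \emph{input} $\psi$, the new value is $(Wx)_i+\psi$. Inputs represent the influence of outside nodes that are held fixed.

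A set of nodes is \emph{independent} if there are no couplings inside it. A Newton step on an independent set is the same as relaxing its nodes in any order.

\subsection{Comparison systems}

\begin{definition}\label{def:system}
A \emph{comparison system} consists of matrices $M_0,M_1\in\Q^{d\times d}$, matrices $D_0,D_1\in\Q^{p\times d}$ of rank $d$, and a vector $\ell\in\Q^d$. An \emph{admissible orbit} is a finite or infinite sequence $z^0,z^1,\ldots$ with the following properties.
\begin{itemize}
\item[(i)] For every $j$, we have $\|z^j\|_\infty\le1$ and $\|D_{\sigma_j}z^j\|_\infty>\|D_{1-\sigma_j}z^j\|_\infty$ for some $\sigma_j\in\{0,1\}$.
\item[(ii)] If $z^j$ is not the last term, then $\ell^\top z^j=0$ and $z^{j+1}=M_{\sigma_j}z^j$.
\item[(iii)] If $z^j$ is the last term, then $\ell^\top z^j=1$ and $M_0z^j=M_1z^j=0$.
\end{itemize}
\end{definition}

The next lemma is the standard Cantor set encoding, in the form we need.

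\begin{lemma}\label{lem:tm}
There are a comparison system and a computable map that assigns to every Turing machine a vector $z^0\in\Q^d$ with an admissible orbit. The orbit is finite if and only if the machine halts on the empty input.
\end{lemma}

\begin{proof}
Fix a universal Turing machine with tape symbols $0$ (blank) and $1$; see~\cite{Min67}. Store the two halves of its tape in two stacks, viewed as binary sequences that are eventually zero. We obtain a machine of the following kind. Each state names one stack. In a nonhalting state, the machine pops the top symbol $\sigma$ of that stack. Depending on the state and on $\sigma$, it then pushes fixed words on the stacks and changes state.

Encode a stack $a_0a_1\cdots$ by the rational number $u=2\sum_{i\ge0}(-1)^{a_i}3^{-i-1}$. Then $\frac13\le|u|\le1$ and $u$ has sign $(-1)^{a_0}$. Popping $\sigma$ maps $u$ to $3u-2(-1)^\sigma$, and pushing $\sigma$ is the inverse map. Encode the configuration with state $i$ and stacks $u_1,u_2$ by $z=e_i\otimes(1,u_1,u_2)$.

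A step that pops $\sigma$ is now a rational linear map $M_\sigma$. We let $M_\sigma$ vanish on the block of the halting state, and let $\ell^\top z$ be the first entry of that block. The constant $1$ and the code $u$ of the named stack are linear functions of $z$. So $D_\sigma z=(2+(-1)^\sigma u,\,z)$ defines an injective linear map. On configurations, $\|D_\sigma z\|_\infty=2+(-1)^\sigma u$, which is larger when $\sigma$ is the top symbol.
\end{proof}

The simulation of a comparison system has three parts. A \emph{register} applies $M_\sigma$ exactly, provided its nodes are relaxed in a certain order. A \emph{clock} has much larger partial derivatives and imposes this order. The two share the same coordinates: each node becomes a group of coordinates, with the clock in the constant part of the group and the register in a zero-sum part. Finally, a \emph{fuel} node links them. Left alone, the clock reaches zero after one round. The fuel restores it on a smaller scale until the system halts.

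\section{Exact Computation with a Prescribed Order}\label{sec:register}

\subsection{Moving a vector}

Because couplings are symmetric, a node that has been copied is acted on by its copy. Relaxing it again does not return it to zero. The following construction cancels this reaction exactly while using only weak couplings. For an integer $m\ge2$, put
\[
q=\frac{m^2+1}{m^3},\qquad \nu=\frac1{m^4(2+q^2)},\qquad \alpha=\nu m^2 .
\]
Then $q\le2/m$, $\alpha\le1/m^2$, and
\begin{equation}\label{eq:ident}
\alpha^2(2+q^2)=\nu,\qquad q\alpha-\nu/m=\nu m .
\end{equation}

Let $\theta\in[0,\alpha^2/2]$ be rational, and let $J$ be a rational matrix with $J^\top J=(\alpha^2-\theta)I$. Put $\beta=q^2\alpha/(\alpha^2-\theta)$. The \emph{gadget} with parameters $(J,\theta)$ consists of four independent sets $U,X,Y,Z$, called layers, with
\[
W_{XU}=\alpha I,\quad W_{YU}=-\tfrac1mI,\quad W_{YX}=qI,\quad
W_{ZU}=(1+\alpha\beta)J,\quad W_{ZX}=-\beta J .
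\]
Since $\|J\|\le\alpha$ and $\beta\|J\|\le\sqrt2q^2$, all these blocks have norm $O(1/m)$. We use the name of a layer also for its value.

\begin{lemma}\label{lem:gadget}
Start from $(U,X,Y,Z)=(v,0,0,0)$, with the constant input $\theta v$ on $U$. Relaxing
\begin{equation}\label{eq:word}
X,\ Z,\ U,\ Y,\ U,\ Y
\end{equation}
in this order leads to $(0,\alpha v,q\alpha v,Jv)$. There the partial derivatives are $\alpha v$ on $X$ and zero on $Y$. Continuing with $X,Y$ gives $(0,0,0,Jv)$. Continuing with $Y,X$ gives $(0,0,q\alpha v,Jv)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:ident}, the six new values are
\begin{align*}
X&=\alpha v, & Z&=(1+\alpha\beta)Jv-\alpha\beta Jv=Jv,\\
U&=\big(\theta+\alpha^2+(1+\alpha\beta)(\alpha^2-\theta)\big)v=\nu v, & Y&=(q\alpha-\nu/m)v=\nu mv,\\
U&=\nu v-\tfrac1m\nu mv=0, & Y&=q\alpha v .
\end{align*}
At this point relaxing $Y$ changes nothing, and relaxing $X$ gives $q^2\alpha v-\beta J^\top Jv=0$. Once $U=X=0$, relaxing $Y$ gives zero.
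\end{proof}

We call~\eqref{eq:word} followed by $X,Y$ a \emph{move}.

\subsection{The register}

A \emph{program} on a set $P$ of nodes is a finite list of instructions. All but one are single nodes to be relaxed. The remaining one, the \emph{fork}, is a pair of disjoint independent sets $\Sigma_0,\Sigma_1$ of the same size $s\ge2$. Executing the program with \emph{outcome} $\sigma$ means that, at the fork, we relax $\Sigma_\sigma$ and then $\Sigma_{1-\sigma}$.

Fix a comparison system, and put $s=2p$ and $\phi(z)=1-\ell^\top z$. The register will contain a layer $U_1$ of size $s$, a fuel node $\sF$, and a halting flag $\sH$. For $\tau>0$, let $r(z)$ be the state with
\begin{equation}\label{eq:rz}
U_1=\tau(D_0z,D_1z),\qquad \sF=\tau^2\phi(z),\qquad \sH=-\tau^3\phi(z),
\end{equation}
and all other nodes equal to zero.

\begin{lemma}\label{lem:register}
There are a set $P$ and a program on it, depending only on the comparison system, with the following property. For every $m\ge2$ and all positive rationals $\tau,\lambda$ below a threshold depending on $m$, there is a network $W^r$ on $P$ with $\|W^r\|=O(1/m)$ such that the statements below hold. Here the program starts from $r(z)$, with the constant input $\lambda\tau^2\phi(z)$ on $\sF$.
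\begin{itemize}
\item[(i)] When the fork is reached, $\max_{i\in\Sigma_\sigma}|\partial_i|=\alpha\tau\|D_\sigma z\|_\infty$ for $\sigma=0,1$.
\item[(ii)] With outcome $\sigma$, the final state is $\lambda r(M_\sigma z)$ if $\phi(z)=1$. It is zero if $\phi(z)=0$ and $M_\sigma z=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D_\sigma^+$ be rational left inverses of $D_\sigma$. Define a linear map $B:\R^{s}\to\R^{s+1}$ by
\[
B(y,y')=(D_0w,\ D_1w,\ \ell^\top w),\qquad w=M_1D_0^+y+M_0D_1^+y' .
\]

\emph{The network.} We use four gadgets, with layers $U_i,X_i,Y_i,Z_i$.
\begin{itemize}
\item Gadget 0 has $U_0=\{\sF\}$ and $\theta=\lambda+\tau^2$. Its matrix $J_0\in\Q^{4\times1}$ is given by Proposition~\ref{prop:squares}.
\item Gadgets 1 and 2 have layers of size $s$ and parameters $(\alpha I,0)$. We identify $U_2$ with $Y_1$.
\item Gadget 3 has $U_3=Z_2$ and $\theta=0$. Its layer $Z_3$ consists of $U_1$, the flag $\sH$, and $4s$ spare nodes. Its matrix $J_3$ consists of $\lambda B/(q\alpha^2)$ and $4s$ further rows, chosen by Proposition~\ref{prop:squares} so that $J_3^\top J_3=\alpha^2I$.
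\end{itemize}
Finally, set $W^r_{\sF\sH}=-\tau$. These choices are possible, and $\|W^r\|=O(1/m)$, as soon as $\lambda+\tau^2\le\alpha^2/2$ and $\lambda\|B\|<q\alpha^3$. No pair of nodes is coupled twice, and every layer is independent.

Split $X_1$ and $Y_1$ into halves of size $p$. Let $\Sigma_0$ consist of the first half of $X_1$ and the second half of $Y_1$. Let $\Sigma_1$ consist of the other two halves. Both sets are independent, because $W^r_{Y_1X_1}$ is diagonal.

\emph{The program.} Outside the fork, layers are relaxed node by node. Write $\phi=\phi(z)$.
\begin{enumerate}
\item Perform a move in gadget 0. The input and the flag together contribute $(\lambda+\tau^2)\tau^2\phi$ to $\sF$, which is the input required by Lemma~\ref{lem:gadget}. Then relax $Z_0$ and $\sH$. Now all nodes outside $U_1$ are zero.

\item Perform~\eqref{eq:word} in gadget 1. Lemma~\ref{lem:gadget} gives (i).

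\item Execute the fork and relax $Z_1$. Gadget 1 acts separately on the two halves, which are relaxed in opposite orders. So only $Y_1$ can be nonzero. It equals $q\alpha\tau(0,D_1z)$ if $\sigma=0$, and $q\alpha\tau(D_0z,0)$ if $\sigma=1$.

\item Perform moves in gadgets 2 and 3, and relax the spare nodes. With $z'=M_\sigma z$, we obtain $U_1=\lambda\tau(D_0z',D_1z')$ and $\sH=\lambda\tau\ell^\top z'$. All other nodes are zero.

\item Relax $\sF$ and then $\sH$. They become $\lambda\tau^2(\phi-\ell^\top z')$ and $-\lambda\tau^3(\phi-\ell^\top z')$.
\end{enumerate}
In steps 2--4, all nodes outside the gadget in use are zero, so Lemma~\ref{lem:gadget} applies with no input. Comparison with~\eqref{eq:rz} proves (ii). Neither $P$ nor the program depends on $m$, $\tau$, or $\lambda$.
\end{proof}

\section{A Clock for the Greedy Rule}\label{sec:clock}

In this section each node has a rational \emph{weight} $\omega_i>0$, and its \emph{level} at a state $c$ is $\omega_i|\partial_i(c)|$. The weights will be removed in Section~\ref{sec:main} by replicating coordinates. A node will then be relaxed one part at a time, so we must also control partial relaxations.

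A \emph{stage} is an independent set $\Gamma$. Applied at $c$, it has the intermediate states
\[
c(\xi)=c-\sum_{i\in\Gamma}\xi_i\,\partial_i(c)\,e_i,\qquad \xi\in[0,1]^\Gamma,
\]
and it ends at $c(\mathbf 1)$. The stage is \emph{dominant} if its nodes have a common positive level at $c$, and every node outside $\Gamma$ has a smaller level at every $c(\xi)$ with $\xi\ne\mathbf 1$. The stage $\Sigma_\sigma$ is \emph{tied} if the same holds with one exception: at $\xi=0$, the nodes of $\Sigma_{1-\sigma}$ also have the common level.

\begin{definition}\label{def:clock}
A \emph{clock} for a program on $P$ consists of a weighted network containing $P$, with weight $1$ on $P$, a rational state $c$, and two lists of stages $\Pi_0,\Pi_1$ such that:
\begin{itemize}
\item[(i)] Each list takes $c$ to zero. The lists agree before the fork and are rearrangements of each other.
\item[(ii)] Every stage is contained in $P$ or disjoint from $P$. The stages of $\Pi_\sigma$ contained in $P$ form the program with outcome $\sigma$.
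\item[(iii)] In $\Pi_\sigma$, the stage $\Sigma_\sigma$ is tied and every other stage is dominant.
\end{itemize}
\end{definition}

\subsection{Single instructions}

Add two nodes $\sL,\sR$ to $P$. For a rational $0<\kappa\le1/(4s)$, put $\eta=\kappa^2s$ and
\[
W_{ii'}=-\kappa^2\ \ (i\in\Sigma_0,\ i'\in\Sigma_1),\qquad
W_{i\sL}=\kappa,\quad W_{i\sR}=-2\eta\ \ (i\in\Sigma_0\cup\Sigma_1).
\]
The weight of $\sL$ is $1/(\kappa s)$, and all other weights are $1$.

\begin{lemma}\label{lem:trigger}
In this network, each instruction has a rational state, its \emph{trigger}, with the following properties.
\begin{itemize}
\item[(i)] For a single node $i$, the stage $\{i\}$ is dominant and takes the trigger to zero.
\item[(ii)] For the fork and either $\sigma$, the stages $\Sigma_\sigma,\sL,\Sigma_{1-\sigma},\sL,\sR$ take the trigger to zero. The first is tied and the others are dominant.
\end{itemize}
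All these stages have level $1$ or $\frac12$. At a trigger, all levels are at most $1$.
\end{lemma}

\begin{proof}
For (i), take $e_i$. Node $i$ has level $1$. During the stage, the other levels are at most $\max\{\kappa^2,1/s,2\eta\}<1$.

For (ii), take the value $1$ on $\Sigma_0\cup\Sigma_1$, together with $\sL=2\kappa s$ and $\sR=\frac12$, and zero elsewhere. The table gives the values after each stage and the levels during it. Here $\bar\xi$ is the mean of the entries of $\xi$.
\[
\begin{array}{c|c|ccc}
\text{stage}&(\Sigma_\sigma,\Sigma_{1-\sigma},\sL,\sR)\text{ afterwards}&\text{level on }\Sigma_\sigma&\text{level on }\Sigma_{1-\sigma}&\text{level of }\sL\\ \hline
\Sigma_\sigma&(0,1,2\kappa s,\frac12)&-&1-\bar\xi\eta&\bar\xi\\
\sL&(0,1,\kappa s,\frac12)&\bar\xi\eta&1-(1-\bar\xi)\eta&-\\
\Sigma_{1-\sigma}&(0,0,\kappa s,\frac12)&(1-\bar\xi)\eta&-&\bar\xi\\
\sL&(0,0,0,\frac12)&\bar\xi\eta&\bar\xi\eta&-\\
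\sR&(0,0,0,0)&(1-\bar\xi)\eta&(1-\bar\xi)\eta&0
\end{array}
\]
The first four stages have level $1$. During them, the level of $\sR$ is at most $\frac12+4\eta s\le\frac34$. The last stage has level $\frac12>\eta$. All remaining nodes have level zero.
\end{proof}

\subsection{Chaining the instructions}

We use the following extension twice. Let $G=I-W\succ0$ be the matrix of a network, with states denoted by $y$. Let $v^1,\ldots,v^T$ be rational states, and let $a_1,\ldots,a_{T+1}$ and $\delta$ be positive rationals. Add nodes $h_1,\ldots,h_{T+1}$. Define the \emph{offset} $u$ and the numbers $\mu_i$ by
\[
u=y-\delta\sum_{i=1}^Th_iv^i,\qquad \mu_i=\delta^2\|v^i\|_G^2 .
\]
The extended network is given by the quadratic function
\begin{equation}\label{eq:extend}
\tfrac12\|u\|_G^2+\sum_{i=1}^T\Big(\tfrac12(1-\mu_i)h_i^2+\frac{\mu_ia_i}{a_{T+1}}h_ih_{T+1}\Big)+\tfrac12h_{T+1}^2 .
\end{equation}
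Its Hessian in $(y,h)$ has unit diagonal. The old couplings are unchanged, and the new ones are $O(\delta)$ as $\delta\to0$ with the other data fixed. The initial state is $h=a$, $u=0$. Differentiating~\eqref{eq:extend} gives four facts.
\begin{itemize}
\item[(E1)] The partial derivatives on the old nodes are $Gu$. Relaxing old nodes acts on $u$ as in the old network.
\item[(E2)] If $u=0$, $h_i=a_i$, and $h_{T+1}=a_{T+1}$, where $i\le T$, then relaxing $h_i$ gives $h_i=0$ and $u=\delta a_iv^i$.
\item[(E3)] If $h_1=\cdots=h_T=0$, then relaxing $h_{T+1}$ gives zero.
\item[(E4)] If $h=O(1)$ and $u=O(\delta)$, the partial derivative of each new node equals its value plus $O(\delta^2)$.
\end{itemize}

\begin{lemma}\label{lem:clock}
For every program and every $\ve\in(0,1)$, there is a clock whose network $W^c$ satisfies $\|W^c\|\le\ve/2$. Moreover, this network has the form~\eqref{eq:extend} with $T=1$ and $a=(1,\frac12)$, the state $c$ is its initial state, and both lists begin with $h_1,h_2$ and do not use these nodes again.
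\end{lemma}

\begin{proof}
Take the network of Lemma~\ref{lem:trigger}, and let $v^1,\ldots,v^T$ be the triggers of the successive instructions. Extend it with $a_i=8^{-i}$, and give the new nodes weight $2\delta$. For $i=1,\ldots,T$, relax $h_i$ and then run the stages of instruction $i$. Finally, relax $h_{T+1}$. By (E1)--(E3), the offset returns to zero after each instruction, and the final state is zero.

The stage $h_i$ has level $2\delta a_i$. During it, the old nodes have level at most $\delta a_i$. The stages of instruction $i$ have level at least $\delta a_i/2$. During all these stages, (E4) shows that every new node not being relaxed has level at most
\[
2\delta a_{i+1}+O(\delta^3)=\delta a_i/4+O(\delta^3).
\]
The final stage has level $2\delta a_{T+1}$, and during it the other levels are $O(\delta^3)$. For small $\delta$, we therefore have a clock.

Fix this clock and extend it once more, with $T=1$, with $v^1$ its initial state, with $a=(1,\frac12)$, and with a new parameter $\delta'$. Call the two new nodes $h_1,h_2$ and give them weight $1$. Relax $h_1$, then $h_2$, and then run the previous list. By (E1)--(E3), the result is zero.

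The first two stages have levels $1$ and $\frac12$. The competing levels are at most $\frac12+O(\delta')$ and $O(\delta')$, respectively. Each later stage has level $\delta'$ times a fixed positive number, while $h_1$ and $h_2$ have level $O(\delta'^2)$. So this is again a clock for small $\delta'$. Choosing $\kappa$, $\delta$, and $\delta'$ small in turn gives the norm bound.
\end{proof}

\section{Simulation and Undecidability}\label{sec:main}

\subsection{Simulation of comparison systems}

\begin{theorem}\label{th:sim}
Fix a comparison system, a block size $k\ge1$, and $\ve\in(0,1)$. There are a symmetric matrix $A\in\Q^{n\times n}$ with unit diagonal and $\|A-I\|\le\ve$, an integer $N$, a rational $\lambda\in(0,1)$, and an injective rational affine map $\Psi:\R^d\to\R^n\setminus\{0\}$ with the following property.

Let $(z^j)$ be an admissible orbit. Run Algorithm~\ref{alg:topk} on $\frac12x^\top Ax$ from $x^0=\Psi(z^0)$. However ties are broken,
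\[
x^{jN}=\lambda^j\,\Psi(z^j)
\]
for every term of the orbit. If $z^j$ is the last term, then $x^{(j+1)N}=0$.
\end{theorem}

\begin{proof}
Take the program of Lemma~\ref{lem:register}, and fix a clock for it as in Lemma~\ref{lem:clock}. The symbols $h_1,h_2,u$, and $\mu=\mu_1$ refer to the last extension. The clock does not depend on $m$ or $\tau$, which will be chosen last.

\emph{Step 1: joining the clock and the register.} Put
\[
\lambda=\frac{\tau^4}{5/4+\mu}.
\]
Let $\widehat W$ be the disjoint union of $W^c$ and $W^r$, so that each element of $P$ has a clock copy and a register copy. Add two couplings to the register copy of $\sF$:
\[
\widehat W_{h_1\sF}=\lambda/\tau^2,\qquad \widehat W_{h_2\sF}=(\tfrac12+2\mu)\lambda/\tau^2 .
\]
Both are $O(\tau^2)$. A stage contained in $P$ now relaxes both copies of its nodes. It is still an independent set.

Run $\Pi_\sigma$ from $(c,r(z))$, where $\phi=\phi(z)\in\{0,1\}$. The fuel is $\tau^2\phi$, and $W^c_{h_1h_2}=-2\mu$. By (E2), the first two stages give
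\[
h_1=\lambda\phi,\qquad h_2=-2\mu\lambda\phi+(\tfrac12+2\mu)\lambda\phi=\tfrac12\lambda\phi .
\]
The offset is then $1-\lambda\phi$ times its value in the isolated clock. By (E1), this remains true for the rest of the list. So the offset ends at zero, and the clock ends at $\lambda\phi c$.

During the rest of the list, the clock acts on the register only through the constant input
\[
\frac{\lambda}{\tau^2}\Big(h_1+(\tfrac12+2\mu)h_2\Big)=\frac{\lambda^2\phi}{\tau^2}\Big(\frac54+\mu\Big)=\lambda\tau^2\phi
\]
on $\sF$. Thus Lemma~\ref{lem:register} applies, and $\Pi_\sigma$ maps
\begin{equation}\label{eq:round}
(c,r(z))\longmapsto
\begin{cases}
\lambda\,(c,r(M_\sigma z))&\text{if }\phi(z)=1,\\
0&\text{if }\phi(z)=0\text{ and }M_\sigma z=0 .
\end{cases}
\end{equation}

\emph{Step 2: the matrix.} Fix an integer $\Lambda$ such that $n_i=\Lambda/\omega_i$ is a positive integer multiple of $2k$ for every clock node $i$. Give node $i$ its own group $\Omega_i$ of $n_i^2$ coordinates, and let $n=\sum_in_i^2$.

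Define a matrix $E=(E_c,E_r)$ with one column for each node of $\widehat W$. The column of clock node $i$ equals $1/n_i$ on $\Omega_i$. The column of register node $i$ equals $1/n_i$ on one half of $\Omega_i$ and $-1/n_i$ on the other half. All other entries are zero. The columns of $E$ are orthonormal. Set
\[
A=I-E\widehat WE^\top,\qquad \Psi(z)=E(c,r(z)).
\]
The map $\Psi$ is affine and injective, and $\|\Psi(z)\|\ge\|c\|>0$. For large $m$ and small $\tau$, we have $\|A-I\|=\|\widehat W\|\le\ve$.

The two copies of a node are not coupled, so $A$ has unit diagonal. For a stage $\Gamma$, put $\Omega_\Gamma=\bigcup_{i\in\Gamma}\Omega_i$. Since the stage is independent in $\widehat W$, the principal submatrix of $A$ on $\Omega_\Gamma$ is the identity. Relaxing a subset $\Omega\subseteq\Omega_\Gamma$, in any order and in blocks of any size, therefore gives the map
\begin{equation}\label{eq:partial}
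x\longmapsto x-(Ax)_{[\Omega]} .
\end{equation}
Also $AE=E(I-\widehat W)$. Hence, on the range of $E$, relaxing all of $\Omega_\Gamma$ is the same as performing the stage $\Gamma$ in $\widehat W$.

\emph{Step 3: the greedy rule away from the tie.} First consider the matrix $A_0=I-E_cW^cE_c^\top$, and follow $\Pi_\sigma$ from $E_cc$. Suppose that stage $\Gamma$ starts at $E_c\bar c$ and that a proper subset $\Omega\subset\Omega_\Gamma$ has been relaxed. Put $\xi_i=|\Omega\cap\Omega_i|/|\Omega_i|$ for $i\in\Gamma$.

The partial derivatives on $\Omega$ are zero. On $\Omega_\Gamma\setminus\Omega$, their absolute value is the level of the stage divided by $\Lambda$. On $\Omega_i$ with $i\notin\Gamma$, it is
\[
|\partial_i(\bar c(\xi))|/n_i=\omega_i|\partial_i(\bar c(\xi))|/\Lambda .
\]
By Definition~\ref{def:clock}(iii), the coordinates in $\Omega_\Gamma\setminus\Omega$ therefore strictly outrank all others. The only exception is the start of the tied stage, where the coordinates in $\Omega_{\Sigma_0}\cup\Omega_{\Sigma_1}$ strictly outrank all others. There are finitely many choices of $\sigma$, stage, and $\Omega$. So these inequalities hold with a common positive gap, independent of $m$ and $\tau$.

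Now $\|A-A_0\|=O(1/m+\tau^2)$ and $\|\Psi(z)-E_cc\|=O(\tau)$, uniformly for $\|z\|_\infty\le1$. The states under consideration are obtained by a bounded number of maps~\eqref{eq:partial}. Choose $m$ large and then $\tau$ small. The same strict rankings then hold for $A$ and the initial point $\Psi(z)$.

The size of $\Omega_\Gamma$ is a multiple of $k$. Thus, except at the start of the tied stage, Algorithm~\ref{alg:topk} must select $k$ coordinates of the current stage that have not yet been relaxed in that stage.

\emph{Step 4: the tie.} At the start of the tied stage, the iterate lies in the range of $E$. By Step 1, the clock partial derivatives on $\Sigma_0\cup\Sigma_1$ are exactly $1-\lambda\phi$ times those of the isolated clock. So they have a common absolute value $\gamma$.

Let $\partial_i^r$ be the partial derivative of register node $i\in\Sigma_0\cup\Sigma_1$. On one half of $\Omega_i$, the entries of $|Ax|$ equal $(\gamma+|\partial_i^r|)/\Lambda$. On the other half they are no larger. If $\|D_\sigma z\|_\infty>\|D_{1-\sigma}z\|_\infty$, Lemma~\ref{lem:register}(i) shows that the maximum of $|Ax|$ is attained only in $\Omega_{\Sigma_\sigma}$. It is attained at no fewer than $\Lambda^2/2\ge k$ coordinates. The algorithm therefore selects $k$ coordinates of $\Omega_{\Sigma_\sigma}$. From then on, Step 3 applies to $\Pi_\sigma$.

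\emph{Step 5: conclusion.} Started from $\Psi(z^j)$, the algorithm follows $\Pi_{\sigma_j}$. The two lists are rearrangements of each other, so they take the same number $N$ of iterations. The algorithm commutes with positive scaling. The theorem follows from~\eqref{eq:round} by induction on $j$.
\end{proof}

\subsection{Undecidability of superlinear convergence}

\begin{theorem}\label{th:main}
For every $k\ge1$ and $\ve\in(0,1)$, there are a symmetric matrix $A\in\Q^{n\times n}$ with unit diagonal and $\|A-I\|\le\ve$, constants $\varrho\in(0,1)$ and $C\ge1$, and a computable map $\mathcal M\mapsto b_{\mathcal M}\in\Q^n$ on Turing machines with the following property. Run Algorithm~\ref{alg:topk} on $\frac12x^\top Ax-b_{\mathcal M}^\top x$ from $x^0=0$, with ties broken in any way.
\begin{itemize}
\item[(i)] If $\mathcal M$ halts on the empty input, then $x^t=x_*$ for all large $t$.
\item[(ii)] Otherwise, $C^{-1}\varrho^t\le\|x^t-x_*\|\le C\varrho^t$ for all $t\ge0$.
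\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:sim} to the system of Lemma~\ref{lem:tm}. Let $z^0$ encode $\mathcal M$, and put $b_{\mathcal M}=-A\Psi(z^0)$. This is computable because $A$ and $\Psi$ are fixed and rational. The initial error is $\Psi(z^0)$, which gives (i).

In case (ii), the error at time $jN$ is $\lambda^j\Psi(z^j)$. The norm of $\Psi$ is bounded above and away from zero on the unit cube. Since the $A$-norm of the error is nonincreasing, the bounds hold with $\varrho=\lambda^{1/N}$.
\end{proof}

\begin{corollary}\label{cor:undec}
Fix $k$ and $A$ as in Theorem~\ref{th:main}, the initial point $x^0=0$, and a computable tie-breaking rule. No algorithm can perform any one of the following tasks for all $b\in\Q^n$:
\begin{itemize}
\item[(i)] decide whether Algorithm~\ref{alg:topk} reaches $x_*$;
\item[(ii)] decide whether it converges superlinearly;
\item[(iii)] compute $\limsup_{t}\|x^t-x_*\|^{1/t}$ with error less than $\varrho/3$;
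\item[(iv)] compute a number that bounds the termination time whenever the method terminates.
\end{itemize}
\end{corollary}

\begin{proof}
On $b=b_{\mathcal M}$, each task would decide whether $\mathcal M$ halts. For (iii), the limit is $0$ or $\varrho$. For (iv), run the method for the computed number of steps in rational arithmetic.
\end{proof}

Matching pursuit for a signal $y$ and a matrix $D$ with unit columns starts with residual $y$. It repeatedly selects a column whose inner product with the residual is largest in absolute value, and subtracts the projection onto that column. The greedy Kaczmarz method for a system with unit rows repeatedly projects onto a most violated equation.

\begin{corollary}\label{cor:mp}
For every $\ve\in(0,1)$, there is a rational matrix $D$ with unit columns and $\|D^\top D-I\|\le\ve$ such that, in exact arithmetic and under any tie-breaking rule, both of the following are undecidable:
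\begin{itemize}
\item[(i)] whether matching pursuit reaches a zero residual on a given rational $y$ in the range of $D$;
\item[(ii)] whether the greedy Kaczmarz method, started at zero, solves $D^\top w=b$ in finitely many steps for a given rational $b$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $k=1$ in Theorem~\ref{th:main} and write $A=D^\top D$ by Proposition~\ref{prop:squares}. For $y=DA^{-1}b$, the residuals of matching pursuit are $D(x_*-x^t)$. The Kaczmarz iterates are $Dx^t$. Both methods select a largest entry of $|b-Ax^t|$, and $D$ is injective.
\end{proof}

\begin{remark}
The obstruction is local. Scaling $b_{\mathcal M}$ puts the initial point as close to $x_*$ as we wish without changing the selected blocks.
\end{remark}

\begin{remark}
Finite termination is not essential for the superlinear case. Take $k=1$, add a variable $y$ with $y^0=1$, and add $\frac12y^2+\frac14y^4$ to the objective. The Newton step in this variable is $y\mapsto2y^3/(1+3y^2)$. It does not affect the other variables, and it never reaches zero. If $\mathcal M$ halts, the method eventually updates only $y$ and converges Q-cubically. Otherwise the lower bound in Theorem~\ref{th:main}(ii) persists.
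\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that the top-$k$ block-coordinate Newton method can simulate every Turing machine while minimizing a quadratic function with a fixed Hessian arbitrarily close to the identity. Its superlinear convergence is therefore undecidable, and its asymptotic rate is not computable. In particular, any algorithmically checkable sufficient condition for superlinear convergence must miss some strongly convex quadratic instances.

The construction uses exact arithmetic, exact Newton steps, and data with exact symmetries. It says nothing about inexact or damped steps, random right-hand sides, or the worst-case rate over all initial points. The smallest dimension in which undecidability occurs is also left open.

\end{document}
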